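# Removing Faithfulness from Interventional Causal Discovery: The Exact Cost of Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery usually assumes that causal effects do not cancel. Recent work weakens this faithfulness assumption with hard interventions, but excludes latent confounders and intervenes on a number of variables at once that grows with the connectivity of the graph. We remove faithfulness altogether, allow confounders, and find exactly how many variables must be intervened on at once. Consider nonparametric models with positive densities in which each group of confounded variables shares a confounder with at most $K$ states. We prove that interventions on at most $\max\{1,2K-2\}$ variables determine the causal graph and every interventional distribution, and that no smaller number suffices. The bound does not depend on the size, degree or connectivity of the graph, and it holds for every model, not only generic ones. In particular, pairwise interventions resolve binary confounding. With $2K-1$ variables at a time, we give an explicit reconstruction that also covers soft interventions, and a stability bound that yields finite-sample guarantees. We also determine how many experiments of unrestricted size are needed to identify the graph.

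## 1 INTRODUCTION

**Causal Discovery.** A causal model predicts how a system responds to intervention, and its graph records which variables act directly on which. Most methods for learning the graph delete an edge when they find an independence. This step requires *faithfulness*, which forbids effects from canceling. Near-violations of faithfulness occupy a large part of parameter space [Uhler et al., 2013], and regulated systems can produce cancellation by design.

**Interventions.** Mazaheri et al. [2026a] argue that interventions should be the primary source of structural information. They assume only *intervention-immediacy (II) faithfulness*, which asks for a visible effect when an edge is the only remaining directed path between its ends. From changes in marginal distributions, they recover a graph on $n$ variables with $O(n^2)$ interventions. The *cardinality* of these interventions, meaning the number of simultaneous targets, is up to $\kappa_{\max}+1$. Here $\kappa_{\max}$ is the largest vertex connectivity of a non-adjacent pair. They leave latent confounding open, and their method does not extend as it stands to soft interventions.

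**Latent Confounding.** With unrestricted confounders, an edge may be detectable only by intervening on $n-1$ variables at once [Eberhardt, 2013]. Even one hidden bit can conceal a cause from all single-variable experiments.

**Example 1.** Let $X_0$ be a fair coin. Let a hidden $U$ equal $1$ or $3$ with probabilities $1/4$ and $3/4$. Put $\Lambda=U$ if $X_0=0$, and $\Lambda=5-U$ otherwise. Given $\Lambda$, draw $X_1,X_2$ independently from $\mathrm{Bernoulli}(\Lambda/5)$, and draw $Y$ from $\mathrm{Bernoulli}(1/2+X_1X_2/(4\Lambda))$. Then $X_0$ is independent of $(X_1,X_2,Y)$, both observationally and under every single-variable intervention. Yet under $\mathrm{do}(X_1=X_2=1)$, flipping $X_0$ changes the probability of $Y=1$ by $1/64$.

One might expect that larger graphs can hide an effect behind ever larger interventions. We show that they cannot, unless the confounders also have more states.

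### 1.1 Contributions

Our main result (Theorem 2) is that confounders with $K$ states require intervention cardinality exactly $\max\{1,2K-2\}$. At this cardinality the data determine all $2^n$ interventional distributions, and hence everything that any such experiment could reveal. The causal order, the number of confounders and the variables they affect are all unknown. One confounder may affect every variable. We assume no faithfulness, sparsity, genericity or functional form. Confounders of at most $2K-2$ variables may even be continuous.

The table gives the worst-case costs for $n\ge 2K$, with experiments chosen in advance.

| | No confounding ($K=1$) | $K\ge2$ |
|---|---|---|
| Least cardinality, for the graph or for all distributions | $1$ | $2K-2$ |
| Fewest experiments of any cardinality, for the graph | $\lfloor\log_2 n\rfloor+1$ | $n$ |
| Fewest experiments of any cardinality, for all distributions | $\lfloor\log_2 n\rfloor+1$ | between $n$ and $2^{O(K)}n\log n$ |

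For $K=2$, the first row uses $O(n^2)$ interventions, as Mazaheri et al. [2026a] do. The cardinality falls from $\kappa_{\max}+1$ to $2$, II faithfulness is dropped, and binary confounders are allowed. In exchange, we use joint distributions and require positive densities.

### 1.2 Overview

The proofs fix one configuration of the observed variables and compare its density across experiments. Section 3 shows that these densities are, up to a common factor, the moments of a hidden random vector. The degree of a moment is the cardinality of its intervention. Section 4 studies such moments. Section 5 gives a reconstruction algorithm at cardinality $2K-1$, proves the exact threshold, and treats equivalence classes and the number of experiments. Section 6 gives finite-sample guarantees. Longer proofs are in Appendix A.

### 1.3 Related Works

**Interventions without Confounding.** Under faithfulness, Eberhardt et al. [2005] obtained the count $\lfloor\log_2n\rfloor+1$, Hauser and Bühlmann [2012] described the equivalence classes, and Choo et al. [2022] characterized the designs that identify a given graph. Theorems 3 and 4(a) are counterparts without faithfulness. The case $K=1$ of Theorem 2 is elementary, and its content lies in $K\ge2$.

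**Interventions with Confounding.** Kocaoglu et al. [2017], Addanki et al. [2020] and Zhou et al. [2025] learn graphs with latent variables under faithfulness-type conditions. Addanki et al. also give an $\Omega(n)$ lower bound when arbitrary latents are possible. Hyttinen et al. [2012] avoid faithfulness by assuming linearity. Acharya et al. [2018] learn interventional distributions on known graphs with bounded in-degree and small confounded components. Unseen joint interventions have also been identified under additive Gaussian noise [Saengkyongam and Silva, 2020] and under a known factorization [Bravo-Hermsdorff et al., 2023].

**Discrete Confounders.** The closest work is that of Varıcı et al. [2024] on mixtures of $K$ DAGs. They assume faithfulness. They show that conditional independence tests need, in the worst case, a cardinality one more than the number of parents of a node, and $K+1$ for mixtures of trees. For positive densities, our Theorem 1 replaces this degree-dependent bound by $2K-1$. It escapes their lower bound by comparing densities across experiments. Mazaheri et al. [2026b] use observational data to identify Markov equivalence classes under a $K$-state confounder, for generic parameters on large sparse graphs.

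**Mixtures and Moments.** It is classical that $2K-1$ moments determine a $K$-point distribution on the line (see Lindsay [1989]). Lemma 2 is a quantitative form of a spanning principle for mixtures of product distributions [Chen and Moitra, 2019; Gordon and Schulman, 2021]. Lemma 3 is related to results on dependent product tensors [Lovitz and Petrov, 2023]. The completion step of our algorithm resembles flat extension of moment matrices [Curto and Fialkow, 1996]. We apply these ideas to moments indexed by interventions. The step from $2K-1$ to $2K-2$ is false for general moment problems, and relies on acyclicity and on the interventions being hard.

## 2 Preliminaries

### 2.1 Notation

The observed variables are $X_i$ for $i\in V=\{1,\dots,n\}$. Each takes values in a space with a fixed $\sigma$-finite measure, such as counting or Lebesgue measure. Densities and "almost every" (a.e.) refer to these measures and their products. We write $V-t$ for $V\setminus\{t\}$ and $I+t$ for $I\cup\{t\}$. A *monomial* is a product $z^I=\prod_{i\in I}z_i$, and its degree is $|I|$. All monomials in this paper are multilinear.

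A *model* $M$ consists of:

- a causal order $\prec$ on $V$;
- a partition of $V$ into *districts*;
- independent hidden variables $U_C$, one for each district $C$;
- for each $i\in C$, a conditional density $p_i(x_i\mid x_{\prec i},u_C)$, called its *mechanism*.

Districts are the confounded components of Tian and Pearl [2002]. Hidden causes with overlapping sets of children are collected into a single $U_C$.

### 2.2 Interventions

The density of $X_{V\setminus I}$ under $\mathrm{do}(X_I=x_I)$ is

$$
f_I(x)=\prod_C \mathbb E\Big[\prod_{i\in C\setminus I}p_i(x_i\mid x_{\prec i},U_C)\Big].\tag{1}
$$

A *hard intervention* on $I$ draws each $X_i$, $i\in I$, independently from a known density $q_i>0$. The resulting law $P_I$ has density $P_I(x)=f_I(x)\prod_{i\in I}q_i(x_i)$. The observational law is $P_\emptyset$.

Models $M$ and $M'$ *agree on* $I$ if $P_I=P'_I$, or equivalently $f_I=f'_I$ a.e. A *design* is a family of target sets. It *determines* a feature within a class of models if any two models in the class that agree on the design share that feature.

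### 2.3 The Causal Graph

The graph $\mathcal G(M)$ has an edge $i\to j$ if $f_{V-j}$ is not a.e. equal to a function free of $x_i$. Thus an edge means that changing $X_i$ can change the law of $X_j$ while all other observed variables are held fixed. Without confounding, $\mathcal G(M)$ is the smallest DAG that supports the mechanisms, and it is the generating DAG whenever II faithfulness holds.

Following Mazaheri et al. [2026a], we call $j$ a *most immediate child* (MIC) of $i$ if the edge $i\to j$ is the only directed path from $i$ to $j$.

## 3 Assumptions and Framework

**Definition 1 ($K$-bounded model).** A model is *$K$-bounded* if its mechanisms are strictly positive and each district $C$ is either

- *discrete*, meaning that $U_C$ has at most $K$ states, or
- *small*, meaning that $|C|\le 2K-2$, with $U_C$ arbitrary.

We discard states of probability zero. The $1$-bounded models are the positive models without confounding.

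**Definition 2 ($K$-bounded vector).** A random vector $Z\in\mathbb R^V$ with finite moments $m_I=\mathbb E[Z^I]$ is *$K$-bounded* if its coordinates split into independent blocks, each of which has at most $K$ support points (*discrete*) or at most $2K-2$ coordinates (*small*).

**Lemma 1 (Interventions are moments).** *Let $M$ be $K$-bounded, and fix $x$ at which every $f_I$ is finite, as holds a.e. Draw the hidden variables from their observational posterior given $X=x$, and put*

$$Z_i=1/p_i(x_i\mid x_{\prec i},U_C),\qquad i\in C.$$

*Then $Z$ is $K$-bounded, with the districts as blocks, and $m_I=f_I(x)/f_\emptyset(x)$. Every state of a discrete district has positive posterior probability.*

*Proof.* The posterior reweights the law of each $U_C$ separately by the positive function $\prod_{i\in C}p_i$. Multiplication by $Z^I$ cancels the factors with $i\in I$, which gives (1) divided by $f_\emptyset(x)$. ∎

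The representation extends to *general perturbations*. These replace $p_i$, whenever $i$ is targeted, by a fixed conditional density $q_i(x_i\mid x_{\prec i},u_C)$, which may be unknown and may vanish. They include soft interventions and, for discrete variables, knockouts to a fixed value. With $Z_i=q_i/p_i$, the same proof gives

$$m_I=P_I(x)/P_\emptyset(x).\tag{2}$$

## 4 Moments of Bounded Vectors

On a small set of points, high-degree monomials are redundant.

**Lemma 2 (Reduction).** *Let $a_1,\dots,a_r\in\mathbb R^S$. There are coefficients $\gamma_I$ such that*

$$z^S=\sum_{I\subseteq S,\ |I|<r}\gamma_Iz^I$$

*at each of these points. If the points lie in $[0,1]^S$, we can take $\sum_I|\gamma_I|\le(2|S|+1)^{r-1}$.*

The next lemma describes the extreme case. Given a list $a_1,\dots,a_r\in\mathbb R^W$, possibly with repeats, view each monomial as a vector in $\mathbb R^r$, and let $\mathcal E$ be their span. For $w\in\mathbb R^r$, write $w(\varphi)=\sum_uw_u\varphi(a_u)$. The *depth* of $w$ is the least degree of a monomial $z^S$ with $w(z^S)\ne0$.

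**Lemma 3 (Rigidity).** *Suppose $w$ has finite depth $d$, attained at $z^S$. Then $d\le\dim\mathcal E-1$. If $d=\dim\mathcal E-1\ge1$, the points lie on a line, and every coordinate in $S$ is nonconstant along that line.*

We do not know the districts, but low-degree moments reveal when a moment factors.

**Lemma 4 (Splitting).** *Let $Z$ be $K$-bounded and $S=S_1\sqcup S_2$. Suppose that*

$$m_{I_1\cup I_2}=m_{I_1}m_{I_2}\quad\text{whenever } I_1\subseteq S_1,\ I_2\subseteq S_2,\ |I_1|+|I_2|\le2K-2.\tag{3}$$

*Then $m_S=m_{S_1}m_{S_2}$.*

**Lemma 5 (First disagreement).** *Let $Z,Z'$ be $K$-bounded, with equal moments up to degree $2K-2$. Suppose $m_S\neq m'_S$ with $|S|=2K-1$. Then:*

1. *$S$ lies in one discrete block of $Z$ and in one discrete block of $Z'$.*
2. *$Z_S$ and $Z'_S$ each have exactly $K$ support points.*
3. *These $2K$ points are collinear and pairwise distinct in every coordinate. On them, the monomials span $\mathbb R^{2K}$.*

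The four proofs are in Appendix A.1.

## 5 Algorithm and Identifiability

### 5.1 Completing the Experiments

Algorithm 1 computes the outcomes of large interventions from those of small ones. It never estimates an order, a graph or a confounder. We write $H^+$ for the Moore–Penrose inverse.

> **Algorithm 1: Intervention Completion**
>
> **Input:** $K$, a configuration $x$, and $P_I(x)$ for all $|I|\le 2K-1$.
>
> 1. Set $m_I=P_I(x)/P_\emptyset(x)$ for $|I|\le2K-1$.
> 2. For each $S$ with $|S|\ge 2K$, in order of increasing size:
>    - If some partition of $S$ into nonempty $S_1,S_2$ satisfies (3), set $m_S=m_{S_1}m_{S_2}$.
>    - Otherwise, write $S=A\sqcup B$ with $|A|,|B|\ge K$. Let $I\subseteq A$ and $J\subseteq B$ range over sets of size below $K$. Form $H=(m_{I\cup J})_{I,J}$, $\rho=(m_{A\cup J})_J$ and $c=(m_{I\cup B})_I$. Set $m_S=\rho^\top H^+c$.
> 3. Return $P_S(x)=m_SP_\emptyset(x)$ for all $S$.

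**Theorem 1.** *Step 2 computes all moments of any $K$-bounded vector from those of degree at most $2K-1$. Hence, for every $K$-bounded model and all general perturbations, Algorithm 1 is correct for a.e. $x$. For general perturbations, $2K-1$ cannot be lowered.*

*Proof.* Each update uses only moments of proper subsets of $S$. The first branch is correct by Lemma 4.

If no partition satisfies (3), then $S$ lies in one block, and this block is discrete because $|S|\ge2K$. By Lemma 2, almost surely $Z^A=\sum_I\gamma_IZ^I$ and $Z^B=\sum_J\eta_JZ^J$, with $I,J$ as in the algorithm. Therefore $\rho^\top=\gamma^\top H$, $c=H\eta$, and

$$m_S=\gamma^\top H\eta=\gamma^\top HH^+H\eta=\rho^\top H^+c.$$

Now apply (2). Sharpness is proved in Appendix A.3. ∎

This argument uses only the product form of the densities. It therefore also covers a mixture of $K$ positive Bayesian networks with different causal orders, which is the setting of Varıcı et al. [2024].

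### 5.2 Restricted Cardinality

For hard interventions and $K\ge2$, the largest experiments used by Algorithm 1 are redundant.

**Theorem 2 (Main theorem).** *Let $k^*=\max\{1,2K-2\}$.*

*(a) If two $K$-bounded models agree on every $I$ with $|I|\le k^*$, then they agree on every $I\subseteq V$. In particular, they have the same causal graph.*

*(b) For every $n\ge2K$, there are two $K$-bounded models on $n$ binary variables that agree on every $I$ with $|I|<k^*$ and have different causal graphs.*

To prove (a), we take the last variable $t$ of one model and show that it has no effect in the other. If it had an effect that escaped the available experiments, Lemma 3 would force $2K$ hidden support points onto a hyperbola. Agreement between the models forces the same points onto a line. A line meets a hyperbola at most twice, so this is impossible for $K\ge2$. We then show that $t$ can be removed without losing any cardinality, and use induction. Part (b) generalizes Example 1. See Appendices A.2 and A.3.

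### 5.3 Partial Identification

Without confounding, we can describe what any reasonable design reveals. A design is *conservative* if each variable is untargeted in at least one experiment [Hauser and Bühlmann, 2012]. It *separates* $i$ and $j$ if some target set contains exactly one of them.

Let $j$ immediately follow $i$ in the order of a $1$-bounded model. A *swap* exchanges their positions and replaces their mechanisms by

$$\tilde p_j=\int p_ip_j\,dx_i,\qquad \tilde p_i=p_ip_j/\tilde p_j.$$

This is the arc reversal of Shachter [1986]. We identify mechanisms that are equal a.e. If $i\to j$ is not an edge, a swap changes no mechanism. Call a swap *admissible* if $i\to j$ is not an edge or the design does not separate $i$ and $j$.

**Theorem 3.** *Two $1$-bounded models agree on a conservative design if and only if they are connected by admissible swaps. The design distinguishes $M$ from every $1$-bounded model with a different graph if and only if it separates each variable from each of its MICs in $\mathcal G(M)$. In that case it determines all mechanisms of $M$.*

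The first statement is an analog of the transformational characterization of Chickering [1995]. The second shows that MICs, which were introduced to state an assumption, describe exactly which pairs a design must separate once that assumption is removed. The proof is in Appendix A.4.

### 5.4 Unrestricted Cardinality

**Theorem 4.** *Let $n\ge2$, and consider designs for the class of $K$-bounded models.*

*(a) For $K=1$, $\lfloor\log_2n\rfloor+1$ target sets suffice to determine every $P_I$, and fewer cannot determine the graph.*

*(b) For $K\ge2$, $n$ target sets suffice to determine the graph, and fewer do not.*

*(c) For every $K$, a design of $2^{O(K)}n\log n$ independent uniform target sets determines every $P_I$, with probability at least $1/2$ over the design.*

*The lower bounds hold for binary variables.*

Thus a single hidden bit raises the number of experiments from logarithmic to linear, but raises the cardinality only from one to two. The proof is in Appendix A.5.

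## 6 Finite-Sample Guarantees

The pseudoinverse in Algorithm 1 can be ill-conditioned, but the identification problem itself is stable.

**Theorem 5.** *Let $M,M'$ be $K$-bounded, with $q_i\le Lp_i$ and $q_i\le Lp'_i$ everywhere. For every set $S$ of size $s$,*

$$\|P_S-P'_S\|_1\le L^s(2s+1)^{4K}\max_{I\subseteq S,\ |I|\le2K-1}\|P_I-P'_I\|_1.$$

The bound does not involve $n$, the graph, the probabilities of the hidden states, or any separation between those states. It gives uniform consistency with no strong faithfulness assumption.

**Corollary 1.** *Consider binary $K$-bounded models in which all districts are discrete, each mechanism depends on at most $\Delta$ other observed variables, and all mechanism probabilities are at least $\alpha$. Let each $q_i$ be a fair coin. For $\lambda,\delta\in(0,1)$, put $\varepsilon=\lambda\alpha^{2\Delta}(4\Delta+1)^{-4K}/50$. Given*

$$N=O\big(\varepsilon^{-2}\,[\,nK2^\Delta\log(nK/\varepsilon)+\log(1/\delta)\,]\big)$$

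*samples from each $P_I$ with $|I|\le2K-1$, one can estimate every $f_{V-j}(x)$ to within $\lambda/5$, simultaneously, with probability at least $1-\delta$.*

*Suppose also that for each edge $i\to j$, flipping $x_i$ changes $f_{V-j}(x)$ by at least $\lambda$ at some $x$. Then thresholding the estimated changes at $\lambda/2$ recovers $\mathcal G(M)$.*

The condition for graph recovery concerns single edges and permits any cancellation between paths. Both proofs are in Appendix A.6.

## 7 Discussion

For positive models, interventions can replace faithfulness completely. The cardinality they need is set by the number of hidden states and is unaffected by the complexity of the observed graph. Any nonzero direct effect must leave a trace in the experiments on at most $\max\{1,2K-2\}$ variables, however its paths cancel.

**Limitations.** An upper bound on $K$ must be known, and Theorem 2(b) shows that no fixed cardinality works without one. Positivity excludes deterministic mechanisms. Theorem 2 uses interventions with full support. For fixed-value knockouts and soft perturbations, Theorem 1 predicts all their combinations, which need not determine the graph. The graph records direct effects averaged over hidden states, and we do not identify the states themselves.

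Our finite-sample results use cardinality $2K-1$ and an exhaustive-search estimator. We give neither a computationally efficient estimator nor an empirical study. The gap between $n$ and $2^{O(K)}n\log n$ in Theorem 4 remains open.

## A Deferred Proofs

### A.1 Proofs of Lemmas 2–5

**Lemma 2.** Use induction on $r$. For $r=1$, take the constant $a_1^S$. For $r>1$, order $S$ and telescope:

$$z^S=a_r^S+\sum_{j\in S}a_r^{S_{>j}}\,(z_j-a_{r,j})\,z^{S_{<j}}.$$

Replace each $z^{S_{<j}}$ by its reduction on $a_1,\dots,a_{r-1}$. The identity still holds at those points. It also holds at $a_r$, where every term of the sum vanishes. The result is multilinear because $j\notin S_{<j}$, and it has degree below $r$. For points in the unit cube, its absolute coefficients sum to at most $1+2|S|(2|S|+1)^{r-2}\le(2|S|+1)^{r-1}$. ∎

**Lemma 3.** Order $S$ arbitrarily, and let $S_l$ consist of its first $l$ elements. Let $\varphi=\sum_{l=0}^d\beta_lz^{S_l}$, and let $l$ be the largest index with $\beta_l\ne0$. Since $w$ annihilates monomials of degree below $d$,

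$$w(\varphi\, z^{S\setminus S_l})=\beta_l\,w(z^S)\ne0.\tag{4}$$

So $z^{S_0},\dots,z^{S_d}$ are linearly independent, and $d\le\dim\mathcal E-1$.

If equality holds, these monomials form a basis of $\mathcal E$. Fix $i\in S$ and any other coordinate $j$. Order $S$ with $i$ first, and with $j$ second if $j\in S$. Expand $\varphi=z_j$ in this basis. If its top index $l$ were at least $2$, then $z_jz^{S\setminus S_l}$ would be a multilinear monomial of degree $d-l+1<d$, contradicting (4). So $z_j$ is an affine function of $z_i$. Also $z_i$ is nonconstant, since it is linearly independent of $z^\emptyset$. ∎

**Lemma 4.** The blocks are independent, so it suffices to show that $Z^{S_1\cap C}$ and $Z^{S_2\cap C}$ are uncorrelated for each block $C$. For a small block, this is an instance of (3). For a discrete block, Lemma 2 writes each as a combination of its submonomials of degree at most $K-1$. Now use (3) and bilinearity. ∎

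**Lemma 5.** Suppose $S$ meets two blocks of one of the vectors. Split $S$ into nonempty parts $S_1,S_2$ that are independent for that vector. Then (3) holds for both vectors. Lemma 4 gives $m_S=m_{S_1}m_{S_2}=m'_{S_1}m'_{S_2}=m'_S$, a contradiction. So $S$ lies in one block of each vector, and neither block is small.

List the support points of $Z_S$ followed by those of $Z'_S$, giving $r\le2K$ points. The difference of the two laws has depth $2K-1$. Lemma 3 gives $r=\dim\mathcal E=2K$, so the points are distinct. It also places them on a line along which no coordinate is constant. ∎

### A.2 Proof of Theorem 2(a)

For $K=1$, apply Theorem 3, whose proof does not use this section. From now on, $K\ge2$. By splitting states into copies, assume that each discrete district has exactly $K$ states.

We use three facts.

- **(F1)** Take a line with affine parameter $s$, and a set $A$ of coordinates that are nonconstant along it. For $e\le|A|$, the monomials in $A$ of degree at most $e$ span the polynomials in $s$ of degree at most $e$. This holds because each monomial has its own degree as a polynomial in $s$.
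- **(F2)** On $r$ distinct real numbers, the weight vectors that annihilate all polynomials of degree at most $e$ form a space of dimension $\max\{0,r-e-1\}$. This follows from the rank of a Vandermonde matrix.
- **(F3)** [Kruskal, 1977] The Kruskal rank of a list of vectors is the largest $r$ such that any $r$ of them are independent. Suppose the three factor lists of $\sum_{u=1}^K\alpha_u\otimes\beta_u\otimes\gamma_u$ have Kruskal ranks summing to at least $2K+2$. Then every decomposition of this tensor into at most $K$ rank-one terms consists of the same terms.

We use induction on $n$. The claim is trivial for $n\le 2K-2$.

Let $M,M'$ agree on all $|I|\le2K-2$, and let $t$ be last in the order of $M'$. Write configurations as $(x,\tau)$, where $\tau$ is the value of $X_t$. In $M'$, only the mechanism $p'_t$ involves $\tau$. So for $I\subseteq V-t$,

$$f'_{I+t}\ \text{ is free of }\tau,\qquad \int f'_I(x,\tau)\,d\tau=f'_{I+t}(x).\tag{5}$$

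Call $(x,\tau)$ *regular* if all $f_I$ and $f'_I$ are finite there, and $f_I=f'_I$ there for all $|I|\le2K-2$. Call $\tau$ *typical* if $(x,\tau)$ is regular for a.e. $x$. By Fubini's theorem, almost every $\tau$ is typical.

Let $M^\tau$ be the $K$-bounded model on $V-t$ obtained by fixing $X_t=\tau$ in $M$. Its densities (1) are $f_{I+t}(\cdot,\tau)$. By (5), the models $M^\tau$ for typical $\tau$ agree with each other on all $|I|\le 2K-3$.

#### Step 1: For typical $\tau_0,\tau_1$, the models $M^{\tau_0}$ and $M^{\tau_1}$ agree on every $I$.

**Locating the first difference.** For $T\subseteq V-t$, put $g_T=f_{V\setminus T}$. By (1), $g_T=\prod_Cg_{T\cap C}$. Say that $g_T$ *matches* if $g_T(\cdot,\tau_0)=g_T(\cdot,\tau_1)$ a.e.

Suppose some $g_T$ does not match. Choose $T$ so that its last element $j$, in the order of $M$, is as early as possible. Let $C$ be the district of $j$, and put $W=\{i\in C-t:i\prec j\}$. Then:

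1. $g_{W\setminus I}$ matches for all $I\subseteq W$.
2. $g_{(W\setminus I)+j}$ matches for all $I\subseteq W$ with $|I|\le2K-3$.
3. $g_{(W\setminus I)+j}$ fails to match for some $I\subseteq W$.

Statement 1 follows from the choice of $j$. So does statement 3, because $g_T=g_{T\cap C}\,g_{T\setminus C}$ and the second factor matches.

For statement 2, start from $g_{(V-t)\setminus I}=f_{I+t}$, which matches. Integrate out the coordinates of $x$ after $j$, from last to first. This shows that $g_{R\setminus I}$ matches, where $R=\{i\ne t:i\preceq j\}$. Now $g_{R\setminus I}=g_{(W\setminus I)+j}\,g_{R\setminus C}$. The last factor matches and is a.e. positive and finite, so it cancels.

Statements 2 and 3 give $|C|\ge2K-1$, so $C$ is discrete. Let $\pi$ be the law of $U_C$. Fix $x$ such that both $(x,\tau_b)$ are regular, the equalities in statements 1 and 2 hold at $x$, and the failure in statement 3 occurs at $x$.

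**The support points lie on a hyperbola.** For $b\in\{0,1\}$ and a state $u$, let $p_i^{b,u}$ be the mechanism of $i$ evaluated at $(x,\tau_b,u)$. Define

$$a_{b,u}=(1/p_i^{b,u})_{i\in W},\qquad w_{b,u}=(-1)^b\pi(u)\prod_{i\in W}p_i^{b,u},\qquad h_{b,u}=p_j^{b,u}.$$

This is a list of $2K$ points, and no entry of $w$ is zero. Products of vectors below are entrywise.

By statement 1, $w$ annihilates every monomial, so $\dim\mathcal E\le2K-1$. By statements 2 and 3, $wh$ has finite depth at least $2K-2$. Lemma 3 then shows that this depth is exactly $2K-2$, that $\dim\mathcal E=2K-1$, and that the points are collinear. Choose $A\subseteq W$ with $|A|=2K-2$ and $(wh)(z^A)\ne0$. All coordinates in $A$ are nonconstant along the line. Use one of them as the parameter $s$.

By (F1), $w$ annihilates the polynomials in $s$ of degree at most $2K-2$, and $wh$ annihilates those of degree at most $2K-3$.

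Since $\dim\mathcal E=2K-1$, the list contains at least $2K-1$ distinct points. As $2K-1>K$, some point occurs only once. So $w$ remains nonzero after repeated points are merged. By (F2), all $2K$ values of $s$ must then be distinct.

By (F2) again, the vectors that annihilate degree at most $2K-3$ form a plane, which is spanned by $w$ and $ws$. Hence $h=\alpha+\beta s$ for some $\alpha,\beta$. Here $\beta\ne0$, because $(wh)(z^A)\ne0$.

Put $B=A+j$, and define

$$\Gamma_b=\{(1/p_i^{b,u})_{i\in B}: u \text{ a state of } U_C\}.$$

On $\Gamma_0\cup\Gamma_1$, coordinate $j$ equals $1/(\alpha+\beta s)$, with a positive denominator. Thus every coordinate is strictly monotone in $s$, and

$$\Gamma_0\cup\Gamma_1\text{ consists of }2K\ge4\text{ points, no three of which are collinear.}\tag{6}$$

**The same points lie on a line.** Fix $b$. Let $Z,Z'$ be the vectors of Lemma 1 for $M,M'$ at $(x,\tau_b)$. Their moments agree up to degree $2K-2\ge2$, and $Z_B$ has support $\Gamma_b$.

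By strict monotonicity, any two coordinates of $Z_B$ have nonzero covariance. The same is then true of $Z'_B$, so $B$ lies in one district of $M'$. That district is discrete, since $|B|=2K-1$. Hence the support $\Gamma'$ of $Z'_B$ has at most $K$ points. It does not depend on $b$, because the mechanisms of $B$ in $M'$ do not involve $\tau$.

There are two cases.

- If $m_B\ne m'_B$, then by Lemma 5, $|\Gamma'|=K$ and $\Gamma_b\cup\Gamma'$ is collinear.
- If $m_B=m'_B$, then all moments of $Z_B$ and $Z'_B$ agree. Split $A$ into halves $A_1,A_2$ of size $K-1$. Arrange the moments as a three-way tensor, indexed by subsets of $A_1$, of $A_2$ and of $\{j\}$. Each support point contributes one rank-one term, from which that point can be read off. For $\Gamma_b$, the first two factor lists have Kruskal rank $K$, by (F1) and (F2). The third has Kruskal rank $2$, since the values of coordinate $j$ are distinct. So (F3) gives $\Gamma'=\Gamma_b$.

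Since $\Gamma_0\ne\Gamma_1$, the first case occurs for at least one $b$. Therefore $\Gamma'$ spans a line. In either case this line contains $\Gamma_b$, so it contains $\Gamma_0\cup\Gamma_1$. This contradicts (6) and proves Step 1.

Fix a typical $\tau^*$, and write $f^*_I(x)=f_{I+t}(x,\tau^*)$. By Step 1,

$$f_{I+t}(x,\tau)=f^*_I(x)\quad\text{for all }I\subseteq V-t\text{ and a.e. }(x,\tau).\tag{7}$$

#### Step 2: $f^*_S=f'_{S+t}$ a.e. for every $S\subseteq V-t$ with $|S|\le2K-2$.

Only $|S|=2K-2$ is in question. Suppose the claim fails. By Fubini's theorem, we can fix $x$ with $f^*_S(x)\ne f'_{S+t}(x)$, together with a set $\mathcal T$ of almost all $\tau$, such that $(x,\tau)$ is regular and satisfies (7) for every $\tau\in\mathcal T$.

For each $\tau\in\mathcal T$, apply Lemma 5 to $S+t$ and the vectors $Z,Z'$ at $(x,\tau)$. The set $S+t$ lies in a discrete district $C$ of $M$ and a discrete district $C'$ of $M'$. Let $\Gamma_\tau$ and $\Gamma'$ now denote the supports of $Z_S$ and $Z'_S$. They form $2K$ collinear points that are distinct in every coordinate. The set $\Gamma'$ does not depend on $\tau$ and has $K\ge2$ points, so the line is the same for all $\tau$. Lemma 5 also gives

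$$p'_t(\tau\mid x,u)\ne p'_t(\tau\mid x,\tilde u)\quad\text{for distinct states }u,\tilde u\text{ of }C'\text{ and all }\tau\in\mathcal T.\tag{8}$$

**Case 1: $\Gamma_\tau$ is the same for all $\tau\in\mathcal T$.** Let $w_\tau$ be $f_\emptyset(x,\tau)$ times the difference between the laws of $Z_S$ and $Z'_S$. It annihilates all monomials in $S$, and it is supported on a fixed set of $2K$ collinear points. By (F1) and (F2), the vectors $w_\tau$ are all proportional.

At the point of $\Gamma'$ that belongs to state $u$, the entry of $w_\tau$ is $-v(u)\,p'_t(\tau\mid x,u)$. Here $v(u)>0$ collects the probability of $u$ and the remaining factors of $f'_\emptyset$, and it is free of $\tau$. So the ratio $p'_t(\tau\mid x,u)/p'_t(\tau\mid x,\tilde u)$ is constant on $\mathcal T$. Both terms integrate to one, so the ratio is one. This contradicts (8).

**Case 2: $\Gamma_\tau$ varies.** Given $\tau\in\mathcal T$, choose $\tilde\tau\in\mathcal T$ with $\Gamma_{\tilde\tau}\ne\Gamma_\tau$. Define $a_{b,u}$ and $w_{b,u}$ as in Step 1, now with $W=C-t$ and $(\tau_0,\tau_1)=(\tau,\tilde\tau)$. By (7), $w$ annihilates every monomial in $C-t$.

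Project the points to the coordinates $S$. They lie on the common line. Since $\Gamma_\tau\ne\Gamma_{\tilde\tau}$, the vector $w$ remains nonzero after repeated points are merged. By (F1) and (F2), the $2K$ projections are distinct, and $w$ spans the space of vectors that annihilate all monomials in $S$.

For $j\in C\setminus(S+t)$, the vector $wz_j$ lies in this space. So $z_j$ is constant on the list. In particular, the mechanism of $j$ at $(x,\tau)$ does not depend on the hidden state. All these mechanisms therefore factor out of the expectation in (1), and

$$f_S(x,\tau)=f_{S+t}(x,\tau)\,\mathbb E[p_t(\tau\mid x_{\prec t},U_C)]=f^*_S(x)\,\mathbb E[p_t(\tau\mid x_{\prec t},U_C)].$$

This holds for every $\tau\in\mathcal T$. Integrate over $\tau$, and use regularity and (5):

$$f^*_S(x)=\int f_S(x,\tau)\,d\tau=\int f'_S(x,\tau)\,d\tau=f'_{S+t}(x).$$

This contradicts the choice of $x$ and proves Step 2.

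#### Step 3: Conclusion.

By Step 2, $M^{\tau^*}$ agrees on all $|I|\le2K-2$ with the model obtained by deleting $t$ from $M'$. Both are $K$-bounded models on $n-1$ variables. By induction and (7),

$$f_{I+t}=f'_{I+t}\quad\text{a.e., for all }I\subseteq V-t.\tag{9}$$

Fix a regular point at which (9) holds, and suppose that some moment of $Z$ and $Z'$ differs there. By Theorem 1, $m_S\ne m'_S$ for some $S$ with $|S|=2K-1$. By (9), $t\notin S$.

On the $2K$ points given by Lemma 5, place weight $\mathbb E[Z_t\mathbf 1\{Z_S=a\}]$ at each support point $a$ of $Z_S$. Place weight $-\mathbb E[Z'_t\mathbf 1\{Z'_S=a\}]$ at each support point $a$ of $Z'_S$. These weights $w$ are nonzero. By (9), $w(z^I)=m_{I+t}-m'_{I+t}=0$ for all $I\subseteq S$. This is impossible, because the monomials span $\mathbb R^{2K}$.

So all moments agree a.e., and $f_I=f'_I$ a.e. for every $I$. ∎

### A.3 Proof of Theorem 2(b) and of Sharpness in Theorem 1

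Let $U$ take the odd values $l\in\{1,\dots,2K\}$ with probabilities $\binom{2K-1}{l-1}4^{1-K}$. Then $\bar U=2K+1-U$ takes the even values, with probabilities given by the same formula. For any function $\varphi$,

$$\mathbb E\varphi(U)-\mathbb E\varphi(\bar U)=4^{1-K}\sum_{l=1}^{2K}(-1)^{l-1}\binom{2K-1}{l-1}\varphi(l).\tag{10}$$

The sum is a finite difference of order $2K-1$. It vanishes on polynomials of degree at most $2K-2$, and is nonzero on $l^{2K-1}$. On $\varphi(l)=1/l$, it equals $\int_0^1(1-y)^{2K-1}dy=1/(2K)$.

**Theorem 2(b).** For $K=1$, factor a dependent positive law of two bits in both orders, and add independent coins.

For $K\ge2$, let $X_0$ be a fair coin. Given $\Lambda$, let $X_1,\dots,X_{2K-2}$ be independent $\mathrm{Bernoulli}(\Lambda/(2K+1))$ variables, and let

$$\Pr(Y=1\mid X,\Lambda)=\frac12+\frac{X_1\cdots X_{2K-2}}{4\Lambda}.$$

Any further variables are independent coins. In $M$, put $\Lambda=U$. In $M'$, put $\Lambda=U$ if $X_0=0$, and $\Lambda=\bar U$ otherwise. Both models are $K$-bounded.

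Suppose $I$ omits one of $X_1,\dots,X_{2K-2}$. Given $\Lambda$, the probability of any configuration under $I$ is a polynomial in $\Lambda$ of degree at most $2K-2$. Indeed, the term $1/\Lambda$ appears only when all these variables equal one, and then an untargeted one supplies a factor $\Lambda$. By (10), the models agree on $I$. This covers all $|I|<2K-2$.

In $M$, the variable $X_0$ is isolated. In $M'$, under $\mathrm{do}(X_1=\dots=X_{2K-2}=1)$, flipping $X_0$ changes $\Pr(Y=1)$ by $1/(2K\cdot4^K)$. So $X_0\to Y$ is an edge of $\mathcal G(M')$ only. ∎

**Sharpness in Theorem 1.** Take $2K-1$ independent fair coins. Let a perturbation turn its target into a $\mathrm{Bernoulli}(\Lambda/(2K+1))$ variable, where $\Lambda=U$ in one model and $\Lambda=\bar U$ in the other. By (10), the two laws coincide when at most $2K-2$ coins are perturbed, and differ when all are. ∎

### A.4 Proof of Theorem 3

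An admissible swap either changes no mechanism, or preserves the product $p_ip_j$ of two variables that are always targeted together. So it preserves every law in the design.

Conversely, let $M,M'$ agree on the design, and let $t$ be last in the order of $M'$. We claim that the design does not separate $t$ from any of its children in $\mathcal G(M)$.

Let $\rho_i$ be the ratio of $p_i$ at $(x,\tau)$ to $p_i$ at $(x,\tilde\tau)$, and define $\rho'_t$ in the same way from $p'_t$. Then $\rho_i=1$ a.e. unless $i$ is $t$ or a child of $t$. For each $I$ in the design, a.e.,

$$\prod_{i\notin I}\rho_i=\begin{cases}1,&t\in I,\\ \rho'_t,&t\notin I.\end{cases}\tag{11}$$

Suppose a child $c$ is separated from $t$. If some $I$ contains $t$ and omits $c$, use (11) for that $I$. Otherwise, some $I$ contains $c$ and omits $t$. Since the design is conservative, some $J$ omits $c$, and in this case $J$ also omits $t$. Divide (11) for $J$ by (11) for $I$.

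Either way, we obtain $\prod_i\rho_i^{e_i}=1$, where $i$ ranges over the children of $t$, each $e_i\in\{0,\pm1\}$, and $e_c\ne0$. Let $i$ be the last child with $e_i\ne0$. The other factors do not involve $x_i$, so $\rho_i$ is a.e. free of $x_i$. As $\rho_i$ is a ratio of two densities in $x_i$, it equals one a.e. This contradicts $t\to i$ and proves the claim.

Now swap $t$ forward until it is last in $M$. Each variable that it passes still has its original mechanism at that moment, so the claim makes every swap admissible. Both models now end with $t$. Integrating out $x_t$ shows that they still agree on the design after $t$ is deleted. An experiment that omits $t$ then shows that the two mechanisms of $t$ coincide. Induction on $n$ proves the first statement.

An edge between consecutive variables leads to a MIC. So if the design separates every variable from its MICs, no admissible swap changes a mechanism.

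Finally, suppose that $j$ is a MIC of $i$ and is not separated from it. Contracting the edge $i\to j$ creates no cycle, so $\mathcal G(M)$ has a topological order in which $j$ immediately follows $i$. Write $M$ in that order and swap the pair. The new model agrees with $M$ on the design and lacks the edge $i\to j$. ∎

### A.5 Proof of Theorem 4

**(a)** Let $r=\lfloor\log_2n\rfloor+1$, so that $2^r-1\ge n$. Give the variables distinct binary strings of length $r$, avoiding the all-ones string. Let experiment $l$ target the variables whose $l$th bit is one. This design is conservative and separates all pairs, so Theorem 3 applies.

With fewer experiments there are at most $n$ strings. So either some pair is never separated, or some variable is always targeted. In the first case, a lone edge between the pair can be reversed without detection. In the second, a lone edge into that variable can be deleted.

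**(b)** The $n$ sets $V-j$ determine the graph by definition.

Given fewer than $n$ target sets, choose a nonzero $b\in[-\frac12,\frac12]^V$ with $\sum_{i\notin I}b_i=0$ for every $I$ in the design. Pick $j$ with $b_j\ne0$. Let $U$ be a fair bit. Given $U$, let the $X_i$ with $i\ne j$ be independent $\mathrm{Bernoulli}(e^{Ub_i}/2)$ variables. In $M$, let $X_j$ be a fair coin. In $M'$, let

$$\Pr(X_j=1\mid x,U)=\tfrac12+\eta_U\prod_{i\ne j}x_i,\qquad \eta_1=\tfrac14,\quad\eta_0=-\tfrac14e^{-b_j}.$$

The models agree on every $I$ that contains $j$. For any other $I$ in the design, $f'_I-f_I$ is a multiple of

$$\eta_0+\eta_1\exp\Big(\sum_{i\notin I+j}b_i\Big)=\eta_0+\eta_1e^{-b_j}=0.$$

The graph $\mathcal G(M)$ is empty. Since $\eta_0+\eta_1\ne0$, every $i\neq j$ is a parent of $j$ in $\mathcal G(M')$.

**(c)** Fix a point $x$ at which all densities are finite, and regard $f,f'$ as positive functions of $I$. An *$r$-term sum* is a function $I\mapsto\sum_{u=1}^rc_ua_u^I$ with all $a_{u,i}>0$. By (1), $f$ is a product of district factors, and each discrete factor is a $K$-term sum.

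*Claim 1. A nonzero $r$-term sum is nonzero on at least a $2^{1-r}$ fraction of the sets $I$.*

Use induction on the number of coordinates, the case of none being trivial. Restrict the sum to the sets that omit a coordinate $i$ and to those that contain it, obtaining $\varphi_0$ and $\varphi_1$. If both are nonzero, apply induction to each. If one vanishes identically, the other is a nonzero multiple of $\varphi_1-a_{r,i}\varphi_0$, which has $r-1$ terms. The fraction is then at least $\frac12\cdot2^{2-r}$.

*Claim 2. If $f\ne f'$, they differ on at least a $4^{-K}$ fraction of the sets $I$.*

For districts $C$ of $M$ and $C'$ of $M'$, view the factor of $C$ as a matrix $\varphi(I_1,I_2)$, with $I_1\subseteq C\cap C'$ and $I_2\subseteq C\setminus C'$. Form these matrices also with the two models exchanged.

First suppose that one of them has rank at least two, say one from $M$. Draw $I_1,J_1\subseteq C\cap C'$, $I_2,J_2\subseteq C\setminus C'$ and $R\subseteq V\setminus C$ independently and uniformly. Consider

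$$D(f)=f_{I_1\cup I_2\cup R}\,f_{J_1\cup J_2\cup R}-f_{I_1\cup J_2\cup R}\,f_{J_1\cup I_2\cup R}.$$

We have $D(f')=0$, because $f'$ factors across $C'$ and its complement. In contrast, $D(f)$ is a positive multiple of the corresponding minor of $\varphi$. For fixed $J_1,J_2$, this minor is a nonzero function of $(I_1,I_2)$, since $\varphi$ is positive and has rank at least two.

The minor is nonzero with probability at least $4^{1-K}$. If $C$ is small, this follows by counting. If $C$ is discrete, the minor is a $K$-term sum in each of $I_1$ and $I_2$, and we apply Claim 1 twice. Whenever it is nonzero, $f$ and $f'$ differ on one of four uniformly distributed sets. This gives the fraction $4^{-K}$.

Now suppose that all the matrices have rank one. Then $f$ and $f'$ both factor over the cells $C\cap C'$. If $f/f'$ is constant, they differ everywhere. Otherwise, their factors on some cell $B$ are not proportional. For each fixed $I\setminus B$, the difference $f-f'$ is then a nonzero function of $I\cap B$. Either $|B|\le2K-2$, or this function is a $2K$-term sum. So the fraction is at least $2^{1-2K}$, which proves Claim 2.

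To treat all pairs of models at once, we use two published bounds.

- A list of $r$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{rd+v}{v}\le(rd+1)^v$ zero patterns [Rónyai et al., 2001].
- Suppose a family of events induces at most $\Pi(r)$ patterns on any $r$ points. For $r\ge8/\epsilon$, the probability that $r$ independent samples miss some event of probability at least $\epsilon$ is at most $2\Pi(2r)2^{-\epsilon r/2}$ [Blumer et al., 1989].

There are at most $n^{2n}$ pairs of partitions. Parametrize each discrete factor by its $c_u$ and $a_{u,i}$, and each small factor by its table of values. For fixed partitions, each $f_I-f'_I$ is then a polynomial of degree at most $2n$ in at most $2\cdot4^Kn$ parameters. So the events $\{I:f_I\ne f'_I\}$ satisfy

$$\Pi(r)\le n^{2n}(2nr+1)^{2\cdot4^Kn}.$$

Take $\epsilon=4^{-K}$ and $r=\lceil c\,16^Kn(K+\log n)\rceil$ for a large absolute constant $c$. With probability at least $1/2$, the design meets every nonempty event of this form. For such a design, if two models agree on it, then at a.e. $x$ their densities coincide for every $I$. ∎

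### A.6 Proofs of Theorem 5 and Corollary 1

**Theorem 5.** Assume $s\ge1$, and let $\epsilon$ be the maximum on the right-hand side. Note that $L\ge1$. Rescale the vectors of Lemma 1 to $Z_i=q_i/(Lp_i)\in[0,1]$, and likewise for $Z'$. Then $P_I(x)=L^{|I|}P_\emptyset(x)m_I$. At each $x$, put

$$\theta=\max_{I\subseteq S,\ |I|\le 2K-1}|m_I-m'_I|.$$

Let $C,C'$ be districts of the two models. Take $S_1\subseteq S\cap C\cap C'$ and $S_2\subseteq(S\cap C)\setminus C'$. Each identity in (3) holds exactly for $Z'$, and hence within $3\theta$ for $Z$. By Lemma 2 and bilinearity, or directly if $C$ is small,

$$|m_{S_1\cup S_2}-m_{S_1}m_{S_2}|\le3(2s+1)^{2K-2}\theta.$$

There are at most $s$ nonempty cells $B=S\cap C\cap C'$. Splitting them off one at a time gives

$$\Big|m_S-\prod_Bm_B\Big|\le3s(2s+1)^{2K-2}\theta,$$

and the same bound holds for $Z'$.

For each cell, $|m_B-m'_B|\le(2s+1)^{2K-1}\theta$. This is immediate if either district is small. Otherwise it follows from Lemma 2, applied to the union of the two supports. Altogether,

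$$|m_S-m'_S|\le(2s^2+7s)(2s+1)^{2K-2}\theta\le(2s+1)^{2K}\theta.$$

For each $I\subseteq S$ with $1\le|I|\le2K-1$,

$$\int P_\emptyset\,|m_I-m'_I|\le L^{-|I|}\|P_I-P'_I\|_1+\|P_\emptyset-P'_\emptyset\|_1\le2\epsilon.$$

There are at most $s^{2K-1}$ such sets, so $\int P_\emptyset\,\theta\le 2s^{2K-1}\epsilon$. Therefore

$$\|P_S-P'_S\|_1\le L^s\big(1+2s^{2K-1}(2s+1)^{2K}\big)\epsilon\le L^s(2s+1)^{4K}\epsilon.\qquad∎$$

**Corollary 1.** We use a minimum-distance estimator [Yatracos, 1985]. Enumerate all orders, partitions and parent sets. Restrict the at most $nK(2^\Delta+1)$ numerical parameters to a grid whose spacing is a small constant times $\varepsilon/(nK)$. Round mechanisms toward $1/2$, so that they stay in the class. This gives a finite family $\mathcal N$ with $\log|\mathcal N|=O(nK2^\Delta\log(nK/\varepsilon))$.

Couple the hidden variables, and then the observed variables in causal order. This shows that some $M^\circ\in\mathcal N$ is within total variation $\varepsilon$ of $M$ under every intervention.

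For each $|I|\le2K-1$ and each pair of models in $\mathcal N$, consider the event on which the first has larger density than the second under $I$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these events have empirical frequency within $\varepsilon$ of their true probability.

Choose $\hat M\in\mathcal N$ to minimize the largest discrepancy from these frequencies. The discrepancy of $M^\circ$ is at most $2\varepsilon$, and hence so is that of $\hat M$. Thus $\hat M$ is within total variation $4\varepsilon$ of $M^\circ$, and $\|\hat P_I-P_I\|_1\le10\varepsilon$, for all $|I|\le2K-1$.

Fix $j$. Let $S$ consist of the other observed variables on which its mechanism depends in $M$ or in $\hat M$, so that $s=|S|\le2\Delta$. In both models, the marginal probability of $(x_S,x_j)$ under the intervention on $S$ is $2^{-s}f_{V-j}(x)$. Theorem 5 with $L=1/(2\alpha)$ gives

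$$|\hat f_{V-j}(x)-f_{V-j}(x)|\le2^s\|\hat P_S-P_S\|_1\le10\,\alpha^{-2\Delta}(4\Delta+1)^{4K}\varepsilon=\lambda/5.$$

Every estimated change is therefore at most $2\lambda/5$ for a non-edge. For an edge, some estimated change is at least $3\lambda/5$. ∎
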